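# ON THE LARGE DEVIATIONS OF NEAREST NEIGHBOR REGRESSION ESTIMATES WITH UNBOUNDED RESPONSES

Claude

*Autonomous unpublished manuscript*

> For a bounded response, the probability that the $L_1$ error of the $k$–nearest neighbor estimate exceeds $\varepsilon$ is exponentially small in $n$. We show that Gaussian noise of variance $\sigma^2$ changes it to $\exp\{-(\tfrac32+o(1))(\varepsilon/\sigma)^{2/3}n^{2/3}k^{1/3}\}$, for every design on the line and every bounded regression function. The exact exponent is found for all $L_p$ errors and all unbounded noise laws with an exponential moment. In $\mathcal R^d$ it yields a sharp upper bound that is free of the design and the dimension, and its order is correct for every design. On a closed manifold of dimension $s$, the Gaussian $L_2$ exponent is larger by exactly $2^{s/2}$. Finally, for bounded designs, exponential convergence is equivalent to boundedness of the response, and no universally consistent estimate can restore it under unbounded noise and a nonatomic design.

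## 1. Introduction.

Consider a random pair $(X,Y)$, where $X$ has law $\mu$ on $\mathcal R^d$ and $Y$ is real and integrable. From independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$, the $k$–nearest neighbor estimate $m_n$ of $m(x)=\mathbf E(Y\mid X=x)$ is formed by averaging the responses of the $k$ observations closest to $x$. Throughout, $k=k_n$ obeys the conditions of Stone (1977),
$$k\to\infty,\qquad k/n\to0. \tag{1}$$
We fix $1\le p<\infty$, assume $\mathbf E|Y|^p<\infty$, and write $J_n$ for the $L_p$ error with respect to the design law. Our subject is $\mathbf P\{J_n>\varepsilon\}$ for fixed $\varepsilon>0$. Earlier work falls into four groups.

1. For *bounded responses* and arbitrary $\mu$, Devroye, Györfi, Krzyżak and Lugosi [(1994), Theorem 1] proved that under (1), for every $\varepsilon>0$, there is a $c_0>0$ with
$$\mathbf P\{J_n>\varepsilon\}\le e^{-c_0n}\quad\text{for all large } n. \tag{2}$$
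They took $p=1$, which implies the other cases by boundedness. Their theorem extends results for densities by Beck (1979), Devroye and Györfi (1985) and Zhao (1987). The kernel analogue is due to Devroye and Krzyżak (1989).
2. For *unbounded responses*, consistency was established by Stone (1977) and, in the almost sure sense, by Devroye et al. (1994) when $k/\log n\to\infty$. Metric spaces are treated by Györfi, Pestov, Walk and Weiss (2026). Consistency theorems do not determine the size of $\mathbf P\{J_n>\varepsilon\}$.
3. *Pointwise and uniform deviations* of local averages have been studied under regularity conditions by Louani and Ould Maouloud (2011), Jiang (2017) and Ben-Hamou and Guyader (2023), among others. Such deviations are governed by the local sample size, which is $k$ here.
4. *Large deviations of nearest neighbor balls and edge lengths*, without responses, are studied by Hirsch, Kang and Owada (2022) and Hirsch and Willhalm (2022). In the second paper the deviation is caused by a large empty region, as it will be here.

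We ask whether (2) survives when the noise is Gaussian, or has even lighter unbounded tails. One would expect so, since a sample mean needs only an exponential moment. The answer is no, and we find the rate that takes the place of (2).

The reason is easy to describe. A region of probability $v$ receives no observations with probability about $e^{-nv}$. If the $k$ observations next to this hole have a large average response $a$, the estimate may equal $a$ throughout the hole, and the error is then about $av^{1/p}$. This suggests the definitions
$$\psi_k(a)=-\log\mathbf P\{|Y_1+\dots+Y_k|\ge ka\},\qquad \rho_n(\varepsilon)=\inf_{a>0}\big\{n(\varepsilon/a)^p+\psi_k(a)\big\}. \tag{3}$$
A similar competition between large weights and large values occurs for random walks in random scenery [Gantert, König and Shi (2007)].

The main task, carried out in Section 2, is to prove that no way of failing is cheaper than (3), whatever the dimension and the joint law of $(X,Y)$. Section 3 shows how the dimension can enter the constant. Section 4 proves converses to (2).

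Ties are broken by randomization, as in Devroye et al. (1994). Let $Z$ be uniform on $[0,1]$ and independent of $(X,Y)$, and attach such a variable $Z_i$ to each observation. Put $W=(X,Z)$ and $W_i=(X_i,Z_i)$, and let $\nu$ be the law of $W$ on $\Omega=\mathcal R^d\times[0,1]$. For $w=(x,z)$ and $w'=(x',z')$, set
$$\Delta(w,w')=(\|x-x'\|,\ |z-z'|),$$
and compare such pairs lexicographically. Let $N(w)$ consist of the indices of the $k$ smallest $\Delta(w,W_i)$, remaining ties being broken by index. Then
$$m_n(w)=\frac1k\sum_{i\in N(w)}Y_i,\qquad J_n=\|m_n-m\|_p,$$
where the norm is that of $L_p(\nu)$. The closed Euclidean ball of center $x$ and radius $r$ is denoted by $S_{x,r}$. Terms $o(1)$ may depend on the distribution.

## 2. The large deviation theorem.

By the *additive model* we mean
$$Y=m(X)+\xi,\qquad m\text{ bounded},\qquad \xi\text{ centered and independent of }X. \tag{4}$$
No smoothness is required of $m$.

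**THEOREM 1.** *Assume (1), and let $Y$ be unbounded with $\mathbf Ee^{\lambda|Y|}<\infty$ for some $\lambda>0$. Let $\varepsilon>0$.*

(a) *For every $d$ and every such distribution of $(X,Y)$,*
$$\mathbf P\{J_n>\varepsilon\}\le\exp\{-(1-o(1))\rho_n(\varepsilon)\}.$$

(b) *In the model (4) with $d=1$, for every $\mu$,*
$$-\log\mathbf P\{J_n>\varepsilon\}\sim\rho_n(\varepsilon).$$
*In each dimension there is a $\mu$ with a density for which the same holds.*

(c) *In the model (4), for every $d$ and every $\mu$,*
$$\mathbf P\{J_n>\varepsilon\}\ge\exp\{-(8^d+o(1))\rho_n(\varepsilon)\}.$$

REMARK 1 (Explicit rates). Suppose that
$$-\log\mathbf P\{|Y|>y\}\sim cy^\alpha\quad\text{as }y\to\infty,\qquad c>0,\ \alpha\ge1. \tag{5}$$
In the model (4), this is equivalent to the same condition on $\xi$. Lemma 1 below gives
$$\rho_n(\varepsilon)\sim(p+\alpha)\Big(\frac n\alpha\Big)^{\alpha/(p+\alpha)}\Big(\frac{ck\varepsilon^\alpha}{p}\Big)^{p/(p+\alpha)}. \tag{6}$$
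For Gaussian noise of variance $\sigma^2$, the right-hand side is
$$\tfrac32(\varepsilon/\sigma)^{2/3}n^{2/3}k^{1/3}\quad(p=1),\qquad\qquad(\varepsilon/\sigma)\sqrt{2nk}\quad(p=2).$$
For standard Laplace noise and $p=1$, it is $2\sqrt{\varepsilon nk}$. In contrast to (2), the speed depends on both $k$ and $p$.

REMARK 2 (The worst case). The exponent in (a) involves only the marginal law of $Y$. The regression function may be unbounded, and the noise may depend on $X$ in any way. The cone covering number, which enters the constant given for (2) by Devroye et al. (1994), is absent. By (b), the bound cannot be improved for any admissible law of $Y$, in any dimension.

PROOF OF THEOREM 1. We first record the size of $\rho_n$.

**LEMMA 1.** *Under the conditions of Theorem 1, $\rho_n(\varepsilon)=o(n)$, and $\rho_n(\varepsilon)\ge c_0k(n/k)^{1/(p+1)}$ for some $c_0>0$ and all large $n$. For $t\ge1$,*
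$$\rho_n(\varepsilon)\le\rho_n(t\varepsilon)\le t^p\rho_n(\varepsilon).$$
*Moreover, (5) implies (6).*

PROOF. Requiring $k$ large responses of the same sign gives an upper bound on $\psi_k$, and Markov's inequality gives a lower bound:
$$k\big(\lambda a-\log\mathbf Ee^{\lambda|Y|}\big)\le\psi_k(a)\le-k\log\big(\tfrac12\mathbf P\{|Y|>a\}\big).$$
The upper bound shows that $\limsup\rho_n(\varepsilon)/n\le(\varepsilon/a)^p$ for every $a$. The lower bound on $\rho_n$ follows by using the first term of (3) when $a\le(n/k)^{1/(p+1)}$ and the second term otherwise. The inequalities in $t$ are immediate from (3).

Under (5), the inequalities of Jensen and Markov give $\psi_k(a)\ge k(c'a^\alpha-\log\mathbf Ee^{c'|Y|^\alpha})$ for $0<c'<c$. Hence $\psi_k(a)\sim cka^\alpha$ as $a\to\infty$, uniformly in $k$. The right-hand side of (6) is the minimum of $n(\varepsilon/a)^p+cka^\alpha$. Both this minimum and $\rho_n(\varepsilon)$ are $o(n)$, so bounded values of $a$ play no role in either. This proves (6). □

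In particular, $k\log(en/k)$ is $o(\rho_n(\varepsilon))$, and so are $k$, $\log n$ and $\log\binom nk$.

Next we introduce balls of prescribed mass. For $0<u\le1$, let
$$\Lambda(w,u)=\big\{t\in\mathcal R^2:\mathbf P\{\Delta(w,W)\le t\}\le u\big\},\qquad B(w,u)=\{w':\Delta(w,w')\in\Lambda(w,u)\}.$$
Each $\Lambda(w,u)$ is an initial segment of the lexicographic order. Because of the variable $Z$, the law of $\Delta(w,W)$ has no atoms. Thus $w\in B(w,u)$, and the probability integral transform gives $\nu(B(w,u))=u$.

Partition $\mathcal R^d\setminus\{0\}$ into finitely many Borel cones, in each of which any two vectors make an angle less than $\pi/3$. If $x,x'$ lie in one cone, then
$$\|x'\|\le\|x\|\quad\text{implies}\quad\|x-x'\|<\|x\|. \tag{7}$$
Let $\Gamma$ be the number of cones plus two. Part (a) of the next lemma is a version of Lemma 3 of Devroye et al. (1994). Part (b) adapts Besicovitch's covering argument to ties.

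**LEMMA 2.** (a) *For every $w_0$, $\nu\{w:w_0\in B(w,u)\}\le2\Gamma u$.*

(b) *Every finite family of balls $B(w_i,u)$ has a subfamily that covers all the $w_i$ and covers no point of $\Omega$ more than $\Gamma$ times.*

PROOF. Fix $w_0=(x_0,z_0)$ and split $\Omega$ into $\Gamma$ sectors: the cones translated to $x_0$ and multiplied by $[0,1]$, together with $\{x_0\}\times[0,z_0)$ and $\{x_0\}\times[z_0,1]$. If $w,w'$ lie in one sector and $\Delta(w_0,w')\le\Delta(w_0,w)$, then $\Delta(w,w')\le\Delta(w,w_0)$. This follows from (7) for the cones and is clear for the two segments. Consequently, if two balls contain $w_0$ and have their centers in one sector, then one of them contains the center of the other.

If $E$ is the part of the set in (a) lying in a given sector, Fubini's theorem now gives $\nu(E)^2\le2u\nu(E)$. This proves (a).

For (b), the sets $\Lambda(w_i,u)$ are totally ordered by inclusion. Go through the points from the largest set to the smallest, and keep a point unless it lies in the ball of a point already kept. All the points are then covered. By the ordering and the symmetry of $\Delta$, no kept ball contains another kept center. Hence each sector around $w_0$ holds the center of at most one kept ball containing $w_0$. □

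Let $H(u)$ be the set of all $w$ such that $B(w,u)$ contains fewer than $k$ of $W_1,\dots,W_n$. These points make up the holes of the sample. The next lemma says that holes of total mass $t$, of any number and shape, are hardly more likely than the event that one fixed set of mass $t$ is empty. Maurer (2022) has concentration inequalities for a related missing mass, with a fixed radius and $k=1$. We need the sharp coefficient of $nt$, and obtain it by counting in the manner of sample compression [Littlestone and Warmuth (1986)].

We use the elementary bound
$$\mathbf P\{\mathrm{Binomial}(n,v)\le j\}\le\tau^{-j}(1-v+\tau v)^n\le\tau^{-j}e^{-(1-\tau)nv},\qquad0<\tau<1. \tag{8}$$

**LEMMA 3 (The mass of the holes).** *Let $0<\delta<1$ and $nu\ge4\Gamma\delta^{-1}k\log(2/\delta)$. Then, for every $\mu$ and all $t\ge0$,*
$$\mathbf P\big\{\nu(H(u))>t+e^{-\delta nu/(4\Gamma)}\big\}\le e^{-(1-\delta)nt}.$$

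PROOF. Write $H=H(u)$ and $q=e^{-\delta nu/(4\Gamma)}$. Let $\omega_1,\omega_2,\dots$ be independent with law $\nu$, and independent of the data. Let $v_i$ be the measure of $B(\omega_1,u)\cup\dots\cup B(\omega_i,u)$, with $v_0=0$. We have
$$\mathbf E\,\nu(H)^j=\mathbf P\{\omega_1,\dots,\omega_j\in H\}.$$
On the last event, Lemma 2(b) selects some $i$ of the $j$ points. The union of their balls contains the other $j-i$ points, has measure at least $iu/\Gamma$, and contains at most $ik$ observations. Sum over the possible index sets and, for each set, condition on the points it indexes. By (8) with $\tau=\delta/2$,
$$\mathbf E\,\nu(H)^j\le\sum_{i=0}^j\binom ji\,\mathbf E\Big[v_i^{\,j-i}(2/\delta)^{ik}e^{-(1-\delta/2)nv_i}I_{\{v_i\ge iu/\Gamma\}}\Big].$$
Put $\theta=(1-\delta)n$, multiply by $\theta^j/j!$ and sum over $j$. For fixed $i$, the powers of $v_i$ sum to $e^{\theta v_i}$. Therefore
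$$\mathbf Ee^{\theta\nu(H)}\le\sum_{i\ge0}\frac{\theta^i}{i!}\,\mathbf E\Big[(2/\delta)^{ik}e^{-\delta nv_i/2}I_{\{v_i\ge iu/\Gamma\}}\Big]\le\sum_{i\ge0}\frac{(\theta q)^i}{i!}=e^{\theta q}.$$
Markov's inequality finishes the proof. □

Write $H_l=H(lk/n)$ for integers $1\le l\le n/k$. These sets decrease with $l$. Taking $\delta=1/2$, we get
$$\mathbf P\{\nu(H_l)>t+e^{-l/(8\Gamma)}\}\le e^{-nt/2},\qquad l\ge8\Gamma\log4. \tag{9}$$
Let $T$ be the maximum of $|\sum_{i\in F}Y_i|/k$ over all $k$-element sets $F\subset\{1,\dots,n\}$. Then $|m_n|\le T$ everywhere, and
$$\mathbf P\{T>b\}\le\binom nke^{-\psi_k(b)}. \tag{10}$$

**LEMMA 4 (The error outside the holes).** *Let $b=b_n\to\infty$ with $b=O(n/k)$, and put $L=\lceil b^{1/4}\rceil$. For every $\eta>0$ there is a $c_0>0$ such that, for large $n$,*
$$\mathbf P\big\{T\le b,\ J_n>5\eta+\|m_nI_{H_L}\|_p\big\}\le n\exp\big(-c_0n/b^{p-1/2}\big).$$

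PROOF. Put $Y'=YI_{\{|Y|\le M\}}$ and $Y''=Y-Y'$, and define $m',m'',m_n',m_n''$ accordingly. Let $\eta'=\eta^p/(4\Gamma)$. Fix the integer $M\ge8\Gamma\log4$ so large that
$$\mathbf E|Y''|^p\le\eta^p,\qquad\mathbf E\big[|Y''|^{p+1}e^{\lambda|Y|/2}\big]\le\eta',\qquad\sum_{l\ge M}(l+1)^pe^{-l/(8\Gamma)}\le\eta^p/2.$$
Take $n$ so large that $M\le L\le n/k$ and $M\le b$. The function $\varphi(y)=\int_0^yp\min(t,2b)^{p-1}dt$ is convex on $[0,\infty)$, and
$$\min(y,2b)^p\le\varphi(y)\le\min\big(y^p,\ p(2b)^{p-1}y\big).$$
Put $\zeta_i=\varphi(|Y_i''|)\min(|Y_i|,L)$, and consider the three inequalities
$$\|m_n'-m'\|_p\le\eta,\qquad\sum_{l=M}^L(l+1)^p\nu(H_l)\le\eta^p,\qquad\sum_{i=1}^n\zeta_i\le2n\eta'. \tag{11}$$

The first fails with exponentially small probability, by (2). By (9) with $t=\eta^p/(2(L+1)^{p+1})$, the second fails with probability at most $L\exp\{-n\eta^p/(4(L+1)^{p+1})\}$. For the third, let $\theta=\lambda/(2p(2b)^{p-1}L)$. Then $\theta\zeta_i\le\lambda|Y_i|/2$ and $\zeta_i\le|Y_i''|^{p+1}$, so
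$$\mathbf Ee^{\theta\zeta_i}\le1+\theta\,\mathbf E\big[\zeta_ie^{\theta\zeta_i}\big]\le e^{\theta\eta'}.$$
Thus the third fails with probability at most $e^{-n\theta\eta'}$. Both $(L+1)^{p+1}$ and $1/\theta$ are $O(b^{p-1/2})$. The three probabilities therefore add up to at most the stated bound.

Now assume (11) and $T\le b$. For $w\notin H_L$, let $\ell(w)\le L$ be the least $l\ge1$ with $w\notin H_l$, and put
$$g(w)=\frac1k\sum_{i\in N(w)}|Y_i''|\,I_{\{|Y_i|>\ell(w)\}}.$$
A nonzero term of $m_n''$ that is omitted from $g$ has $M<|Y_i|\le\ell(w)$. Also $|m_n''|\le T+M\le2b$. Hence
$$|m_n''|\le\ell I_{\{\ell>M\}}+\min(g,2b)\qquad\text{on }H_L^c.$$
Since $\{\ell=l+1\}\subset H_l$, the first term has $L_p$ norm at most $\eta$ on $H_L^c$, by (11).

For the second term, note that the $k$ neighbors of $w$ lie in $B(w,\ell(w)k/n)$. So $Y_i$ contributes to $g(w)$ only if $W_i\in B(w,\min(|Y_i|,L)k/n)$. Jensen's inequality and Lemma 2(a) give
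$$\int_{H_L^c}\min(g,2b)^p\,d\nu\le\int_{H_L^c}\varphi(g)\,d\nu\le\frac{2\Gamma}n\sum_{i=1}^n\zeta_i\le\eta^p.$$

On $H_L$ we use $|m_n''|\le|m_n|+M$, where $M^p\nu(H_L)\le\eta^p$ by (11). Altogether,
$$\|m_n''\|_p\le3\eta+\|m_nI_{H_L}\|_p.$$
Finally, $J_n\le\|m_n'-m'\|_p+\|m''\|_p+\|m_n''\|_p$, and each of the first two terms is at most $\eta$. □

We can now prove (a). Fix $0<\delta<1/2$ and $0<\eta<\varepsilon/6$, and write $\rho=\rho_n(\varepsilon)$ and $\varepsilon'=\varepsilon-6\eta$. Define $b$ by
$$n(\varepsilon/b)^p=\delta\rho.$$
By Lemma 1, $b\to\infty$ and $b=O(n/k)$. By (3), $\psi_k(b)\ge(1-\delta)\rho$, so (10) gives
$$\mathbf P\{T>b\}\le e^{-(1-\delta-o(1))\rho}.$$
The exponent in Lemma 4 is of order $\rho\sqrt b$, so the event in that lemma is negligible.

It remains to treat the event on which $T\le b$ and $T\nu(H_L)^{1/p}>\varepsilon-5\eta$. Put $q=e^{-\delta L/(8\Gamma)}$. Since $bq^{1/p}\to0$, for large $n$ this event implies
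$$T\,(\nu(H_L)-q)_+^{1/p}>\varepsilon'. \tag{12}$$

The two factors in (12) are dependent. To separate them, let $H^*$ be the set of $w$ for which $B(w,Lk/n)$ contains fewer than $k$ of $W_{k+1},\dots,W_n$. Then $H_L\subset H^*$. Put
$$\bar Y=|Y_1+\dots+Y_k|/k,\qquad U=(\nu(H^*)-q)_+.$$
These two variables are independent. By symmetry, (12) has probability at most
$$\binom nk\mathbf P\{\bar YU^{1/p}>\varepsilon'\}\le\binom nk\mathbf P\{nU+\psi_k(\bar Y)\ge\rho_n(\varepsilon')\},$$
where we took $a=\bar Y$ in (3).

The definition of $\psi_k$ gives $\mathbf P\{\psi_k(\bar Y)>t\}\le e^{-t}$. Lemma 3, applied to $n-k$ observations, gives $\mathbf P\{(1-2\delta)nU>t\}\le e^{-t}$ for large $n$. Comparing with a sum of two independent standard exponential variables, we bound the probability of (12) by
$$\binom nk(1+r)e^{-r},\qquad r=(1-2\delta)\rho_n(\varepsilon')\ge(1-2\delta)(\varepsilon'/\varepsilon)^p\rho.$$
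As $\log\binom nk=o(\rho)$, and $\delta$ and $\eta$ are arbitrarily small, (a) follows.

We turn to the lower bounds. Call a triple $(D,C,G)$ of Borel subsets of $\Omega$ a *trap* if $C\subset G$ and
$$\Delta(w,w')<\Delta(w,w'')\qquad\text{for all }w\in D,\ w'\in C,\ w''\notin G.$$
If $W_1,\dots,W_k\in C$ and all other $W_i$ avoid $G$, then $N(w)=\{1,\dots,k\}$ throughout $D$.

Call $\kappa\ge1$ *attainable* if, for each $\delta>0$, there is a $c_0>0$ such that for all small $v$ some trap satisfies
$$\nu(D)\ge v,\qquad\nu(C)\ge c_0v,\qquad\nu(G)\le(1+\delta)\kappa v.$$

**LEMMA 5.** *In the model (4), under the conditions of Theorem 1, if $\kappa$ is attainable then*
$$-\log\mathbf P\{J_n>\varepsilon\}\le(1+o(1))\rho_n(\kappa^{1/p}\varepsilon).$$

PROOF. Write $\rho=\rho_n(\kappa^{1/p}\varepsilon)$ and $m_*=\sup|m|$. Choose $a=a_n$ with $\kappa n(\varepsilon/a)^p+\psi_k(a)\le\rho+1$. Since $\rho=o(n)$, we have $a\to\infty$. Take a trap for $v=(1+\delta)(\varepsilon/a)^p+k/n$, which tends to zero. Consider the event
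$$W_1,\dots,W_k\in C,\qquad W_{k+1},\dots,W_n\notin G,\qquad|\xi_1+\dots+\xi_k|\ge k(a-m_*).$$
On this event, $|m_n-m|\ge a-3m_*$ on $D$, so $J_n\ge v^{1/p}(a-3m_*)>\varepsilon$ for large $n$. By independence, its probability is at least
$$(c_0k/n)^k\big(1-(1+\delta)\kappa v\big)^ne^{-\psi_k(a)}\ge\exp\{-((1+\delta)^2+o(1))\rho\}.$$
Let $\delta\downarrow0$. □

**LEMMA 6.** (a) *The value $1$ is attainable if $\mu$ has an atom, if $d=1$, or if $\mu$ is uniform on the horn $\{0<x_1<1,\ \|(x_2,\dots,x_d)\|\le x_1^2\}$.*

(b) *The value $8^d$ is always attainable.*

(c) *If $\mu(S_{y,r})/r^s$ has a finite positive limit as $r\downarrow0$, for some $y$ and some $s>0$, then $2^s$ is attainable.*

PROOF. (a) If $\mu\{x_0\}>0$, put $t=v/\mu\{x_0\}$ and take
$$D=\{x_0\}\times[0,t],\qquad C=\{x_0\}\times(t,(1+\delta)t],\qquad G=D\cup C.$$
In all remaining cases the sets are products with $[0,1]$, and we give only the first factor.

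If $d=1$ and $\mu$ has no atoms, take $D=(-\infty,t]$ of mass $v$, $C=(t,t']$ of mass $\delta v$, and $G=D\cup C$.

In the horn, let $D$, $C$ and the complement of $G$ be the parts where $x_1\le r$, $r<x_1\le(1+\tau)r$ and $x_1>(1+2\tau)r$, respectively. Transverse distances within $D\cup C$ are $O(r^2)$, so this is a trap for small $r$. Since $\mu\{x_1\le r\}=r^{2d-1}$, it suffices to take $r^{2d-1}=v$ and $\tau$ small.

(b) By (a), we may assume that $\mu$ has no atoms. Then $\sup_x\mu(S_{x,r})\to0$ as $r\downarrow0$, so
$$r_*=\inf\{r:\sup_x\mu(S_{x,r})>v\}$$
is positive and finite for $0<v<1$. Choose $r'<r_*<r$ with $r\le7r'/6$, and choose $x$ with $\mu(S_{x,r})>v$. Take $D=C=S_{x,r}$ and $G=S_{x,3r}$. This is a trap, and $G$ is covered by at most $(1+6r/r')^d\le8^d$ balls of radius $r'$, each of mass at most $v$.

(c) Take $D=S_{y,r}$, $C=S_{y,\tau r}$ and $G=S_{y,(2+\tau)r}$, with $\tau$ small and $r$ chosen so that $\mu(D)\sim(1+\tau)v$. □

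Lemmas 1, 5 and 6 give (b) and (c) of Theorem 1. □

## 3. The effect of the dimension.

At an end of the line, one group of $k$ observations can serve an entire hole. If the support has no boundary, the group must compete with observations on all sides. In this section we compute the resulting change in the exponent.

**THEOREM 2.** *Let $\mu$ have a continuous, strictly positive density with respect to surface measure on a compact $C^1$ submanifold $\mathcal M\subset\mathcal R^d$ without boundary, of dimension $s\ge1$. Assume (1), (4) and (5), with $1\le\alpha\le p$. Then, for every $\varepsilon>0$,*
$$-\log\mathbf P\{J_n>\varepsilon\}\sim2^{s\alpha/(p+\alpha)}\rho_n(\varepsilon).$$
*In particular, for Gaussian noise and $p=2$,*
$$-\log\mathbf P\{J_n>\varepsilon\}\sim2^{s/2}(\varepsilon/\sigma)\sqrt{2nk}.$$

REMARK 3 (Higher dimension helps). The exponent does not depend on the density or on $d$, and it increases with $s$. Errors of a fixed size are thus asymptotically rarer on manifolds of higher dimension.

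REMARK 4 (The case $\alpha>p$). Here we have not determined the constant, and the formula above can fail. Take a circle, Gaussian noise and $p=1$. Two groups of $k$ observations at the two ends of an empty arc serve almost the whole arc. The proof of Lemma 5, with $2\psi_k$ in place of $\psi_k$, then bounds the factor by $2^{1/3}$, which is less than $2^{2/3}$.

Let $A_i=\{w:i\in N(w)\}$ and $V=\max_i\nu(A_i)$. Devroye et al. (1994) derived strong consistency from an almost sure bound on $V$. We refine their cone argument to get the sharp constant in its upper tail. The factor $2^s$ is familiar from large Poisson–Voronoi cells [Hug, Reitzner and Schneider (2004)].

**LEMMA 7.** *Let $\mu$ be as in Theorem 2. For $0<\delta<1$ there are $K<\infty$ and $v_0\in(0,1)$ such that*
$$\mathbf P\{V>v\}\le nK^k\exp\{-(1-\delta)2^snv\},\qquad0<v\le v_0.$$

PROOF. Fix a small $\tau>0$. Partition $\mathcal R^s\setminus\{0\}$ into $Q$ Borel cones of positive volume and angular diameter at most $\tau/2$. For $y\in\mathcal M$, copy this partition isometrically to the tangent space at $y$. Let $E_j$ consist of the $x\in\mathcal M$ with $0<\|x-y\|\le r_0$ for which the projection of $x-y$ on the tangent space lies in the $j$th cone. Put $F_j(r)=\mu(E_j\cap S_{y,r})$.

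Near $y$, the manifold is a graph over its tangent space, with slope tending to zero uniformly in $y$. Small spheres centered at $y$ meet it transversally and so have measure zero. The density is uniformly continuous and bounded away from zero. We can therefore choose $r_0$, independently of $y$, so that:

(i) for $x,x'\in E_j$, the angle between $x-y$ and $x'-y$ is at most $\tau$;

(ii) $F_j$ is continuous and $(1-\tau)c_jr^s\le F_j(r)\le(1+\tau)c_jr^s$ on $[0,r_0]$, where the $c_j=c_j(y)$ are bounded away from zero.

Cover $\mathcal M$ by finitely many balls of radius $r_0/2$ centered on $\mathcal M$. Let $u_0>0$ be a common lower bound for their measures and for all $F_j(r_0)$, uniformly in $y$.

Condition on $X_1=y$. Let $R_j$ be the distance from $y$ to the $k$th closest of those $X_2,\dots,X_n$ that lie in $E_j$, with $R_j=r_0$ if there are fewer than $k$. Put $U=\sum_jF_j(R_j)$.

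Suppose that $U<u_0$, so that all $R_j<r_0$, and that every covering ball contains at least $k$ of $X_2,\dots,X_n$. A point $x\in\mathcal M$ with $\|x-y\|>r_0$ then has $k$ observations strictly closer than $y$. So does a point $x\in E_j$ with $2\|x-y\|\cos\tau>R_j$, because every $x'\in E_j\cap S_{y,R_j}$ satisfies
$$\|x-x'\|^2\le\|x-y\|^2+\|x'-y\|\big(\|x'-y\|-2\|x-y\|\cos\tau\big)<\|x-y\|^2.$$
Hence, by (ii),
$$\nu(A_1)\le\sum_jF_j\Big(\frac{R_j}{2\cos\tau}\Big)\le\frac U\beta,\qquad\beta=(2\cos\tau)^s\,\frac{1-\tau}{1+\tau}. \tag{13}$$

To bound the tail of $U$, let $0<u<u_0$ and $h=\lceil Q/\tau\rceil$. If $U>u$, there are integers $i_j\ge0$ with sum $h-Q$ such that $i_ju/h\le F_j(R_j)$. Let $r_j$ be the least solution of $F_j(r)=i_ju/h$, so that $r_j\le R_j$. The set $\bigcup_j(E_j\cap S_{y,r_j})$ has measure at least $(1-\tau)u$, and almost surely it contains at most $Qk$ observations. This set is determined by $y$ and the $i_j$. By (8),
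$$\mathbf P\{U>u\mid X_1=y\}\le(h+1)^Q\tau^{-Qk}\exp\{-(1-\tau)^2(n-1)u\}.$$
Again by (8), the probability that some covering ball holds fewer than $k$ observations is at most a constant multiple of this bound.

Choose $\tau$ with $(1-\tau)^2\beta\ge(1-\delta)2^s$, and $v_0\in(0,1)$ with $\beta v_0<u_0$. Put $u=\beta v$, apply (13), and sum over the $n$ observations. □

PROOF OF THEOREM 2. By (6), $\rho_n(2^{s/p}\varepsilon)\sim2^{s\alpha/(p+\alpha)}\rho_n(\varepsilon)$. The lower bound on the probability therefore follows from Lemmas 5 and 6(c).

For the upper bound, put $a_n=(n/k)^{1/(p+\alpha)}$. Then $\rho_n(\varepsilon)$ is of the order of $ka_n^\alpha=n/a_n^p$. Fix $0<\delta<1$ and $0<\eta<\varepsilon/6$, and apply Lemma 4 with $b=K_1a_n$. If the constant $K_1$ is large enough, then (9), (10) and Lemma 4 show that
$$J_n\le5\eta+\|m_nI_{H_L}\|_p\qquad\text{and}\qquad\nu(H_L)\le K_1/a_n^p, \tag{14}$$
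except with probability at most $\exp\{-2^s\rho_n(\varepsilon)\}$, for large $n$. This exceptional probability is negligible.

Put $\theta=\eta/(2K_1^{1/p})$ and define
$$\tilde\xi_i=|\xi_i|I_{\{|\xi_i|>\theta a_n\}},\qquad\Xi=\sum_{i=1}^n\tilde\xi_i^{\,\alpha},\qquad f(w)=\frac1k\sum_{i\in N(w)}\tilde\xi_i.$$
For large $n$, $|m_n|\le2\theta a_n+f$, so (14) implies $J_n\le6\eta+\|f\|_p$. Jensen's inequality gives $f^\alpha\le\Xi/k$ everywhere and $\int f^\alpha d\nu\le V\Xi/k$. Since $p\ge\alpha$,
$$\|f\|_p\le V^{1/p}(\Xi/k)^{1/\alpha}.$$

Let $\varepsilon'=\varepsilon-6\eta$ and
$$r_n=\min_{a>0}\{2^sn(\varepsilon'/a)^p+cka^\alpha\}\sim\rho_n(2^{s/p}\varepsilon').$$
If $\|f\|_p>\varepsilon'$, the choice $a=(\Xi/k)^{1/\alpha}$ shows that $2^snV+c\Xi\ge r_n$. As $r_n=o(n)$, for large $n$ this implies
$$2^sn\min(V,v_0)+c\,\Xi\ge r_n. \tag{15}$$

The two terms in (15) are independent. Integrating the bound of Lemma 7, we obtain
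$$\mathbf E\exp\{(1-\delta)2^sn\min(V,v_0)\}\le1+2^sn^2K^k=e^{o(r_n)}.$$
Since $a_n$ is a positive power of $n/k$,
$$\mathbf E\exp\{(1-\delta)c\tilde\xi_1^{\,\alpha}\}\le1+e^{-\delta c(\theta a_n)^\alpha/2}\,\mathbf Ee^{(1-\delta/2)c|\xi|^\alpha}=1+o(k/n),$$
and hence $\mathbf Ee^{(1-\delta)c\Xi}=e^{o(k)}$. By Markov's inequality, (15) has probability at most $\exp\{-(1-\delta-o(1))r_n\}$. Letting $\delta$ and $\eta$ tend to zero proves the theorem. □

## 4. The necessity of boundedness.

We now drop both the exponential moment and the additive model. The first result is a converse to (2) for each individual distribution.

**THEOREM 3.** *Assume (1), and let $X$ be bounded. The following are equivalent:*

(a) *$Y$ is bounded.*

(b) *For every $\varepsilon>0$, inequality (2) holds with some $c_0>0$.*

(c) *For some $\varepsilon>0$ and $c_0>0$, $\mathbf P\{J_n>\varepsilon\}\le e^{-c_0n}$ for infinitely many $n$.*

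The second result shows that changing the estimate does not bring (2) back.

**THEOREM 4.** *Let $\tilde m_n$ be any estimate whose $L_1$ error tends to zero in probability for every distribution with bounded $Y$. Suppose that $\mu$ has no atoms, that $\mathbf E|Y|<\infty$, and that the conditional law of $Y$ given $X=x$ has unbounded support for a set of $x$ of positive measure. Then, for every $\varepsilon>0$,*
$$\frac1n\log\mathbf P\{\|\tilde m_n-m\|_1>\varepsilon\}\to0.$$

REMARK 5 (Unbounded designs). Theorem 3 needs a condition on $X$. Let $d=p=1$ and $Y=X$, with $X$ integrable and unbounded. Choose a finite subset $F$ of the support with $\int\operatorname{dist}(x,F)\mu(dx)\le\varepsilon/2$. Except with exponentially small probability, each point of $F$ has $k$ observations within distance $\varepsilon/2$, and then $J_n\le\varepsilon$.

REMARK 6 (Sharpness of Theorem 4). Let $t_n=o(n)$ be given. If $k/n\to0$ slowly enough, Theorem 1(a) and Lemma 1 give $\mathbf P\{J_n>\varepsilon\}\le e^{-t_n}$ for large $n$, for every unbounded $Y$ with an exponential moment. So every speed below $n$ can be reached.

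REMARK 7 (A known bound on $m$). If $Y$ has an exponential moment, convergence in measure remains exponentially fast. In the notation of Lemma 4, Lemma 2(a) gives
$$\int\min(|m_n-m|,1)\,d\nu\le\|m_n'-m'\|_1+\mathbf E|Y''|+\nu(H_l)+\frac{2\Gamma l}n\sum_{i=1}^n|Y_i''|.$$
Fix $l$ large, then $M$ large, and apply (2), (9) and Chernoff's bound. It follows that clipping $m_n$ at a known bound for $|m|$ restores (2). The clipped estimate is not consistent for all bounded $Y$, in agreement with Theorem 4.

PROOF OF THEOREM 3. That (a) implies (b) is (2), and (b) implies (c) trivially. Suppose that (a) fails, say with $Y$ unbounded above. Call a set $E\subset\mathcal R^d$ *heavy* if $\mathbf P\{X\in E,\ Y>a\}>0$ for all $a$. By compactness, there is an $x_0$ such that every ball $S_{x_0,r}$, $r>0$, is heavy.

Fix $0<\delta<1$. We construct a trap with
$$\nu(D)>0,\qquad\nu(G)\le\delta,\qquad\mathbf P\{W\in C,\ Y>a\}>0\ \text{ for all }a.$$
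If $\{x_0\}$ is heavy, the first trap in the proof of Lemma 6 works, because $Z$ is independent of $(X,Y)$.

Otherwise every punctured ball around $x_0$ is heavy. Among the finitely many cones in (7), translated to $x_0$, there is then one whose intersection $E_r$ with $S_{x_0,r}$ is heavy for all $r>0$. Choose $r$ with $\mu(S_{x_0,2r}\setminus\{x_0\})\le\delta$. Since $\mu(E_r)>0$ and $\mu(E_{r'})\to0$ as $r'\downarrow0$, we can choose $0<r'<r$ with $\mu(E_r\setminus E_{r'})>0$. Let $D,C,G$ be the products with $[0,1]$ of
$$E_r\setminus E_{r'},\qquad E_{r'},\qquad S_{x_0,2r}\setminus\{x_0\}.$$
For $x$ in the first set and $x'$ in the second, (7) gives $\|x-x'\|<\|x-x_0\|\le r$. Every point outside the third set is $x_0$ or lies farther than $r$ from $x$. So this is a trap.

Now fix $a$ with $a\nu(D)>\varepsilon+\mathbf E|Y|$. If $W_i\in C$ and $Y_i>a$ for $i\le k$, and $W_i\notin G$ for $i>k$, then
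$$J_n\ge\|m_n-m\|_1\ge a\nu(D)-\mathbf E|Y|>\varepsilon.$$
Hence
$$\mathbf P\{J_n>\varepsilon\}\ge\mathbf P\{W\in C,\ Y>a\}^k(1-\delta)^n.$$
Since $k=o(n)$ and $\delta$ is arbitrary, $n^{-1}\log\mathbf P\{J_n>\varepsilon\}\to0$ for every $\varepsilon$. Thus (c) fails. □

PROOF OF THEOREM 4. We use the change of measure of Bahadur (1960), with an alternative that nearly empties a small region. Let $P$ be the law of $(X,Y)$, and fix $0<\delta<1/4$. By symmetry, we may assume that there is a set $D_0$ with $0<\mu(D_0)\le\delta$ on which the conditional law of $Y$ is unbounded above. Fix $a$ with $a\mu(D_0)/2>\varepsilon+\mathbf E|Y|$, and put
$$F_0=\{X\notin D_0,\ |Y|\le b\},\qquad F_1=\{X\in D_0,\ a<Y\le b\},$$
$$D=\big\{x\in D_0:\ \mathbf P\{a<Y\le b\mid X=x\}\ge1/b\big\}.$$
Choose $b$ so large that $P(F_0)\ge1-2\delta$ and $\mu(D)\ge\mu(D_0)/2$. Define
$$P^*=(1-\tau)P(\cdot\mid F_0)+\tau P(\cdot\mid F_1).$$
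The Kullback–Leibler divergence of $P^*$ from $P$ is at most $-\log(1-2\delta)-\tau\log P(F_1)$. Fix $\tau>0$ so small that this is at most $4\delta$.

Under $P^*$ the response is bounded. On $D$, the regression function of $P^*$ is at least $a$, and its design has $\mu$-density at least $\tau/b$. Consistency under $P^*$ therefore gives
$$\int_{D\times[0,1]}(a-\tilde m_n)_+\,d\nu\to0\qquad\text{in }P^*\text{-probability}.$$

Let $\mathcal E_n=\{\|\tilde m_n-m\|_1>\varepsilon\}$, where $m$ and the norm still refer to $P$. Since $a\mu(D)-\mathbf E|Y|>\varepsilon$, the probability $\pi_n$ of $\mathcal E_n$ under $P^*$ tends to one. The data processing inequality, applied to the indicator of $\mathcal E_n$, yields
$$-\pi_n\log\mathbf P(\mathcal E_n)\le4\delta n+\log2.$$
Divide by $n$, let $n\to\infty$, and then let $\delta\downarrow0$. □
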